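\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{geometry}
\usepackage{dsfont}
\usepackage{times}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CI}{\mathcal{C}_{\mathcal{I}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Moment Problem for Independent Coherent Distributions:\\ Finitely Many Opinions Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We prove that the first $k$ moments of $n\ge 2$ mutually independent coherent opinions can always be reproduced by independent coherent opinions taking at most $\frac32nk$ values each. For $k\ge4$ the order $nk$ is optimal. Hence, for any number of independent experts and any polynomial target, the extremal problem of Dubins and Pitman is finite-dimensional and can be solved exactly by an algorithm. The same method describes the possible first $k$ degree moments of dense graphs by block models with $3k+3$ blocks, so that polynomial inequalities between star densities are decidable.
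\end{abstract}

\section{Introduction}
\subsection{Background and contributions}

How many different opinions must each expert be able to hold, if a group of experts is to disagree as much as possible? Following \cite{DDM}, call a random vector $(X_1,\dots,X_n)$ \emph{coherent} if
$$X_i=\PP(A|\mathcal{G}_i),\qquad i=1,\dots,n,$$
for an event $A$ and sub $\sigma$-fields $\mathcal{G}_1,\dots,\mathcal{G}_n$ of some probability space. The common mean $p=\PP(A)$ is the \emph{prior}. We write $\CI^n$ for the family of coherent vectors with $n$ mutually independent coordinates, and $\CI^n(N)$ for the subfamily in which each coordinate takes at most $N$ values.

The basic problem of the subject goes back to Dubins and Pitman \cite{DP}: given a target function $t$, evaluate
$$\sup\ \E\, t(X_1,\dots,X_n)$$
over coherent vectors, possibly with a fixed prior. Burdzy and Pitman \cite[Problems 5.3 and 5.9]{BP} restated it, together with its variants for independent opinions and for $n>2$. It has mostly been solved one target at a time. For two experts, the tails of $|X-Y|$ were bounded sharply in \cite{BPal}, and under independence in \cite{CP}. The moments $\E|X-Y|^\alpha$ were treated in \cite{ABST,C} for $\alpha\le2$, and in \cite{K} for all $\alpha$ and $p=\frac12$.

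Our starting point is the dissertation of Cichomski \cite{C}. There the supremum of $\E|X-Y|^k$ over $\CI^2$ is rewritten as a supremum over $\CI^2(N)$, then over bipartite graphs, and then over Ferrers diagrams. In each form the size of the object is unbounded. We show that it can be bounded, for all polynomial targets and any number of experts.

Throughout the paper $n\ge2$, and $R$ is a set of $k$ positive integers with $1\in R$. The main example is $R=\{1,\dots,k\}$.

\begin{theo}\label{main}
For every $(X_1,\dots,X_n)\in\CI^n$ there exists $(Y_1,\dots,Y_n)\in\CI^n(\lfloor\frac32nk\rfloor)$ such that
$$\E Y_i^r=\E X_i^r\qquad\text{for all } 1\le i\le n,\ r\in R.$$
\end{theo}

\noindent For one random variable, statements of this kind follow from Carath\'eodory's theorem. That argument cannot be applied to each expert separately, because reweighting the information of one expert changes the opinions of all the others. In fact the number of values has to grow with $n$.

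\begin{theo}\label{lower}
Let $k\ge4$ and $R=\{1,\dots,k\}$. There is a vector in $\CI^n$ such that, in every vector of $\CI^n$ with the same moments of orders $r\in R$, the first coordinate takes at least
$$(n-1)\big(\lfloor k/2\rfloor-1\big)+2\ \ge\ \frac{nk}{5}$$
values.
\end{theo}

\noindent Recall that a set is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial inequalities.

\begin{coro}\label{DPcor}
The set of vectors $(\E X_i^r)_{i\le n,\,r\in R}$, for $(X_1,\dots,X_n)\in\CI^n$, is compact and semialgebraic. Moreover, let $t$ be a polynomial of degree at most $k$ in each variable, and put
$$V(p)=\sup\big\{\E\, t(X_1,\dots,X_n):\ (X_1,\dots,X_n)\in\CI^n,\ \E X_1=p\big\},\qquad p\in[0,1].$$
Then $V(p)$ is attained in $\CI^n(\lfloor\frac32nk\rfloor)$, and the graph of $V$ is semialgebraic. For $t$ with rational coefficients, an algorithm computes a description of this graph and the algebraic number $\max_pV(p)$.
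\end{coro}

\noindent This covers, for instance, the spread $\sum_{i<j}\E|X_i-X_j|^k$ for all even $k$, all $n$ and all priors. Independence is essential: without it the analogue of Theorem \ref{main} fails already for the moments of total degree two of a pair (Proposition \ref{dep}). The dependence on the degree is essential too, since no fixed number of values serves all polynomial targets, even for $n=2$ (Proposition \ref{nouniv}).

Our second contribution concerns topological indices. For a simple graph $G$ on $v\ge1$ vertices, let
$$z_r(G)=\frac{1}{v^{r+1}}\sum_{u}\deg(u)^r.$$
This is the normalised general Zagreb index, and also the homomorphism density of the star with $r$ edges. Let $\mathcal{P}_R$ be the closure of the set of all vectors $(z_r(G))_{r\in R}$.

\begin{theo}\label{graphs}
Let $N=3k+3$. The set $\mathcal{P}_R$ consists exactly of the vectors
$$\Bigg(\sum_{s=1}^{N}w_s\Big(\sum_{u=1}^{N}a_{su}w_u\Big)^r\Bigg)_{r\in R},$$
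where $w$ is a probability vector and $a\in[0,1]^{N\times N}$ is symmetric. In particular, $\mathcal{P}_R$ is semialgebraic. There is an algorithm which, given $k$ and a polynomial $P$ with rational coefficients, decides whether $P(z_1(G),\dots,z_k(G))\ge0$ for all graphs $G$.
\end{theo}

\noindent For densities of arbitrary graphs, even linear inequalities are undecidable, by a theorem of Hatami and Norine \cite{HN}.

Finally, we solve the first case of the moment problem in closed form. Two independent coherent opinions with prior $p\in(0,1)$ can have variances $\alpha,\beta\ge0$ if and only if
$$\alpha+\beta+\frac{\alpha\beta}{\max(p,1-p)^2}\ \le\ p(1-p);$$
see Theorem \ref{variances}.

The algorithms above use quantifier elimination, and we do not claim that they are efficient. We give no exact reduction for non-polynomial targets. The analogue of Theorem \ref{graphs} for uniform hypergraphs of rank at least three is left open.

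\subsection{Related results}

The laws in $\CI^2$ were characterised by an infinite family of inequalities in \cite{GKRS}. He, Sandomirskiy and Tamuz \cite{HST} study independent opinions under the name of private private signals. For two experts, and a target which is a sum of convex functions of the individual opinions, they obtain an optimal pair with at most three values in each coordinate. This is the closest predecessor of Theorem \ref{main} that we know. Without independence, extreme coherent laws may have arbitrarily many atoms \cite{ABST,Z}, and such laws are needed even for quadratic targets \cite{K}.

The planar sets $\mathcal{P}_{\{1,r\}}$ were found by Ahlswede and Katona \cite{AK} for $r=2$, by Kenyon, Radin, Ren and Sadun \cite{KRRS} for $r\le30$, and by Reiher and Wagner \cite{RW} for all $r$. It is also shown in \cite{KRRS} that typical graphs with given $z_1$ and $z_r$ have a block structure, with a non-explicit bound on the number of blocks. For several stars, the tropicalisation of the profile is studied in \cite{BRST}, and a profile of ratios in \cite{BR}.

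Our proofs reweight the cells of one partition until a cell disappears, and use a second derivative to show that nothing is lost. This idea appears in the perturbation method of Gohari and Anantharam \cite{GA}, and in a simpler form in \cite{MS}. The restriction to one half of the staircase in Section \ref{secgraphs} has a precedent, for a single star, in \cite[Section 4]{KRRS}. The additional difficulty here is that the relevant functions of the opinions are not convex. We overcome it by showing that, at an optimum, convexity can fail at only about $k/2$ of the opinions of each expert.

\section{Reduction to a finite problem}\label{secred}

In this section we replace coherent vectors by arrays, and the moment constraints by a penalty. Write $[M]=\{1,\dots,M\}$.

\subsection{Finite models}

\begin{defi}
A \emph{model} of size $M$ consists of probability vectors $w^1,\dots,w^n$ on $[M]$ and an array $a:[M]^n\to[0,1]$. The \emph{cell} $s\in[M]$ of expert $i$ has weight $w^i_s$ and \emph{value}
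\begin{equation}\label{value}
x^i_s=\sum_{(s_1,\dots,s_n):\ s_i=s}a(s_1,\dots,s_n)\prod_{j\ne i}w^j_{s_j}.
\end{equation}
Its \emph{slice} is the restriction of $a$ to $\{s_i=s\}$. The cell is \emph{active} if $w^i_s>0$. The \emph{moments} of the model are
$$m_{i,r}=\sum_{s}w^i_s(x^i_s)^r.$$
\end{defi}

\noindent Note that $m_{i,1}$ does not depend on $i$. Let $\mathcal{M}(M)$ be the set of vectors $m=(m_{i,r})_{i\le n,\,r\in R}$ given by models of size $M$. It is compact, being a polynomial image of a polytope. Let $\mathcal{M}$ be the set of vectors $(\E X_i^r)_{i\le n,\,r\in R}$ given by $\CI^n$. The next proposition is the discretisation of \cite{BP,C}, written for $n$ experts.

\begin{prop}\label{disc}
The laws of vectors in $\CI^n(M)$ are exactly the products of the measures $\sum_sw^i_s\delta_{x^i_s}$, $i=1,\dots,n$, given by models of size $M$. The set $\bigcup_M\mathcal{M}(M)$ is dense in $\mathcal{M}$.
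\end{prop}
\noindent\textit{Proof}: Given a model, take independent $S_1,\dots,S_n,U$, where $S_i$ has law $w^i$ and $U$ is uniform on $[0,1]$. For $A=\{U\le a(S_1,\dots,S_n)\}$ we get $\PP(A|S_i)=x^i_{S_i}$, and these variables are independent.

Conversely, let $(X_1,\dots,X_n)\in\CI^n$ correspond to an event $A$. Let $S_i$ be any Borel function of $X_i$ with values in $[M]$, and let $w^i$ be its law. Put
$$a(s_1,\dots,s_n)=\PP(A|S_1=s_1,\dots,S_n=s_n),$$
with $a=0$ when the condition has probability zero. By independence and the tower property,
$$x^i_{S_i}=\PP(A|S_i)=\E(X_i|S_i).$$
If $X_i$ takes at most $M$ values, we let $S_i$ enumerate them, and then $x^i_{S_i}=X_i$. In general, we cut $[0,1]$ into $M$ equal intervals and let $S_i$ indicate the one containing $X_i$. Then $|x^i_{S_i}-X_i|\le 1/M$, which gives the density. \ $\square$

\subsection{Relaxing the moment constraints}

Fix $M$, a vector $\mu\in\mathcal{M}(M)$ and a number $T>0$. Put $q=1+\max R$. On the models of size $M$, consider the continuous function
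$$J=\sum_{i=1}^n m_{i,q}-T\sum_{i=1}^n\sum_{r\in R}(m_{i,r}-\mu_{i,r})^2.$$

\begin{defi}
A model is \emph{optimal} if it maximises $J$ and has the smallest total number of active cells among all maximisers.
\end{defi}

\noindent Optimal models exist by compactness.

\begin{prop}\label{penalty}
Suppose that, for all $M,\mu,T$, each expert in an optimal model has at most $N$ active cells. Then $\mathcal{M}=\mathcal{M}(N)$.
\end{prop}
\noindent\textit{Proof}: A model with moments $\mu$ has $J\ge0$. Hence the moments $m$ of an optimal model satisfy $T\|m-\mu\|^2\le n$. Removing or adding inactive cells shows that $m\in\mathcal{M}(N)$. This set is closed, so $T\to\infty$ gives $\mu\in\mathcal{M}(N)$. It remains to apply Proposition \ref{disc}. \ $\square$

\medskip
With an optimal model we associate the polynomials
$$\phi_i(x)=x^q-2T\sum_{r\in R}(m_{i,r}-\mu_{i,r})\,x^r.$$
Their coefficients are kept fixed when the model is varied. Consider a smooth path of models, parametrised by $\tau$ and equal to the optimal model at $\tau=0$. Put
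$$\Lambda(\tau)=\sum_{i,s}w^i_s(\tau)\,\phi_i\big(x^i_s(\tau)\big).$$
The chain rule gives
\begin{equation}\label{chain}
J'(0)=\Lambda'(0),\qquad J''(0)=\Lambda''(0)-2T\sum_{i=1}^n\sum_{r\in R}m_{i,r}'(0)^2.
\end{equation}

\section{Bound on the number of opinions}

In this section we prove Theorem \ref{main} and Corollary \ref{DPcor}.

\subsection{Exceptional values}

\begin{defi}
A number $x$ is \emph{exceptional} for a polynomial $\phi$ if $x>0$ and $\phi''(x)\le0$.
\end{defi}

\begin{lemma}\label{few}
Let $\phi(x)=x^q+\sum_{r\in R}c_rx^r$, with real $c_r$. If $\phi'$ is weakly increasing on a finite set $K\subset[0,1]$, then at most $\lceil k/2\rceil$ points of $K$ are exceptional for $\phi$.
\end{lemma}
\noindent\textit{Proof}: Since $1\in R$ and $q\notin R$, the polynomial $\phi''$ is nonzero and has at most $k$ monomials. By Descartes' rule of signs it has at most $k-1$ positive roots, counted with multiplicity.

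Let $y_1<\dots<y_b$ be the exceptional points of $K$. We may assume $b\ge2$. For $j<b$,
$$\int_{y_j}^{y_{j+1}}\phi''(x)\dd x=\phi'(y_{j+1})-\phi'(y_j)\ge0,$$
so $\phi''(u_j)>0$ for some $u_j\in(y_j,y_{j+1})$. Thus $\phi''$ has a root in $[y_1,u_1)$ and a root in $(u_{b-1},y_b]$. For $1<j<b$, it is positive at both ends of $(u_{j-1},u_j)$ and nonpositive at $y_j$, so it has at least two roots there, counted with multiplicity. Hence $2b-2\le k-1$. \ $\square$

\begin{lemma}\label{mono}
In an optimal model, the active cells of expert $i$ have distinct values, and at most $\lceil k/2\rceil$ of these values are exceptional for $\phi_i$.
\end{lemma}
\noindent\textit{Proof}: We omit the index $i$ and write $a_s$ for the slice of the cell $s$. By (\ref{value}), the values of the other experts depend on the weights and slices of expert $i$ only through $\sum_sw_sa_s$.

Suppose that two active cells $s,u$ have equal values. Replace them by one cell with weight $w_s+w_u$ and slice $(w_sa_s+w_ua_u)/(w_s+w_u)$, and one inactive cell. All moments are unchanged and there are fewer active cells, a contradiction.

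Now let $s,u$ be active cells with $x_s<x_u$. For small $\tau\ge0$, the slices
$$a_s+\frac{\tau}{w_s}(a_u-a_s),\qquad a_u-\frac{\tau}{w_u}(a_u-a_s)$$
are convex combinations of $a_s$ and $a_u$, so they may be used in their place. The sum $w_sa_s+w_ua_u$ is preserved, so only the values $x_s$ and $x_u$ change. By (\ref{chain}),
$$0\ \ge\ J'(0)=(x_u-x_s)\big(\phi'(x_s)-\phi'(x_u)\big).$$
Therefore $\phi'$ is weakly increasing on the values of the active cells, and Lemma \ref{few} applies. \ $\square$

\subsection{Removing a cell}

\begin{prop}\label{remove}
In an optimal model, each expert has at most
$$N_0=k+1+(n-1)\big(k-1+\lceil k/2\rceil\big)$$
active cells.
\end{prop}
\noindent\textit{Proof}: Suppose that expert $i$ has more than $N_0$ active cells. Let $h\in\mathbb{R}^M$ be supported on them, and replace $w^i$ by $w^i+\tau h$, keeping $a$ and the other weights fixed. By (\ref{value}), the values of expert $i$ do not change. For $j\ne i$ we have
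$$x^j_s(\tau)=x^j_s+\tau d^j_s,$$
where $d^j_s$ is a linear function of $h$. We impose the following homogeneous linear conditions on $h$:
\begin{enumerate}
\item[(a)] $\sum_sh_s=0$, and $\sum_sh_s(x^i_s)^r=0$ for all $r\in R$;
\item[(b)] $\sum_sw^j_s(x^j_s)^{r-1}d^j_s=0$ for all $j\ne i$ and $r\in R\setminus\{1\}$;
\item[(c)] $d^j_s=0$ for all $j\ne i$ and all active cells $s$ of expert $j$ whose value is exceptional for $\phi_j$.
\end{enumerate}
By Lemma \ref{mono} there are at most $N_0$ conditions, so they have a solution $h\ne0$. The set of $\tau$ for which $w^i+\tau h$ is a probability vector is then a compact interval $I$, with $0$ in its interior.

By (a), the moments $m_{i,r}$, $r\in R$, are constant on $I$. So is $m_{j,1}=m_{i,1}$ for each $j$. By (b), the remaining moments $m_{j,r}$, $r\in R$, have derivative zero at $\tau=0$. The contribution of expert $i$ to $\Lambda$ is affine in $\tau$. Thus (\ref{chain}) gives
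\begin{equation}\label{second}
0\ \ge\ J''(0)=\sum_{j\ne i}\sum_sw^j_s\,\phi_j''(x^j_s)\,(d^j_s)^2.
\end{equation}

Consider an active cell $s$ of an expert $j\ne i$. If $x^j_s=0$, then its slice vanishes on all tuples of active cells, and so $d^j_s=0$. If $x^j_s$ is exceptional, then $d^j_s=0$ by (c). In every other case $\phi_j''(x^j_s)>0$. All terms of (\ref{second}) are therefore nonnegative, and we conclude that
$$d^j_s=0\qquad\text{for all } j\ne i \text{ and all active cells } s \text{ of expert } j.$$
Consequently, all moments of the experts $j\ne i$ are constant on the whole of $I$. The only term of $J$ that can vary is $m_{i,q}$, which is affine in $\tau$. Since $J$ has an interior maximum, it is constant on $I$. At an endpoint of $I$ we obtain a maximiser with fewer active cells, which is a contradiction. \ $\square$

\medskip
\noindent\textit{Proof of Theorem \ref{main}}: We have
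$$N_0\ \le\ k+1+(n-1)\frac{3k-1}{2}\ =\ \frac32nk-\frac{n+k-3}{2}\ \le\ \frac32nk.$$
Propositions \ref{penalty} and \ref{remove} now give $\mathcal{M}=\mathcal{M}(\lfloor\frac32nk\rfloor)$. By Proposition \ref{disc}, this is the claim. \ $\square$

\subsection{Solution for polynomial targets}

We use the Tarski--Seidenberg theorem, see \cite{BPR}. It states that a set defined by polynomial inequalities, logical connectives and quantifiers over real variables is semialgebraic. If the coefficients are rational, an equivalent description without quantifiers, again with rational coefficients, can be computed.

\medskip
\noindent\textit{Proof of Corollary \ref{DPcor}}: The set $\mathcal{M}=\mathcal{M}(\lfloor\frac32nk\rfloor)$ is the image of an explicit polytope under an explicit polynomial map with integer coefficients. It is therefore compact and semialgebraic.

Take $R=\{1,\dots,k\}$. By independence, the expectation of a monomial is a product of individual moments. Hence $\E\,t(X_1,\dots,X_n)=P_t(m)$, for a polynomial $P_t$ with the same coefficients as $t$, and
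$$V(p)=\max\{P_t(m):\ m\in\mathcal{M},\ m_{1,1}=p\}.$$
This maximum is attained by a model of size $\lfloor\frac32nk\rfloor$. Both the graph of $V$ and the one-point set $\{\max_pV(p)\}$ are defined by formulas to which the Tarski--Seidenberg theorem applies. A one-point set described by polynomial inequalities with rational coefficients consists of an algebraic number. \ $\square$

\section{Relationship with degree sequences}\label{secgraphs}

In this section we prove Theorem \ref{graphs}. A simple graph corresponds to two experts who share one weight vector. We can no longer reweight one of them alone, and a new term appears in the second derivative.

\subsection{Symmetric models}

\begin{defi}
A \emph{symmetric model} of size $M$ consists of a probability vector $w$ on $[M]$ and a symmetric matrix $a\in[0,1]^{M\times M}$. Its values and moments are
$$x_s=\sum_ua_{su}w_u,\qquad m_r=\sum_sw_sx_s^r.$$
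We write $\mathcal{S}(M)$ for the compact set of all resulting vectors $(m_r)_{r\in R}$.
\end{defi}

\noindent Fix $\mu\in\mathcal{S}(M)$ and $T>0$. As in Section \ref{secred}, a symmetric model of size $M$ is \emph{optimal} if it maximises
$$J=m_q-T\sum_{r\in R}(m_r-\mu_r)^2$$
with as few active cells as possible. For such a model put
$$\phi(x)=x^q-2T\sum_{r\in R}(m_r-\mu_r)x^r,\qquad F_s=\phi'(x_s).$$
The formulas (\ref{chain}) hold with the index $i$ omitted and with $\Lambda=\sum_sw_s\phi(x_s)$.

\begin{lemma}\label{threshold}
In an optimal symmetric model, all active cells $s,u$ satisfy
\begin{equation}\label{thr}
a_{su}(F_s+F_u)=\max(F_s+F_u,0).
\end{equation}
At most $\lceil k/2\rceil$ active cells have a value which is exceptional for $\phi$.
\end{lemma}
\noindent\textit{Proof}: The derivative of $J$ with respect to the entry $a_{su}=a_{us}$ is $w_sw_u(F_s+F_u)$ for $s\ne u$, and $w_s^2F_s$ for $s=u$. Hence $a_{su}=1$ if $F_s+F_u>0$, and $a_{su}=0$ if $F_s+F_u<0$. This is (\ref{thr}).

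Let $s,s'$ be active with $F_s>F_{s'}$. For each active $u$, either $F_s+F_u>0$ or $F_{s'}+F_u<0$. In both cases $a_{su}\ge a_{s'u}$, so $x_s\ge x_{s'}$. It follows that $\phi'$ is weakly increasing on the values of the active cells.

These values are distinct. Otherwise we could merge two cells of equal value, by adding their weights and taking the weighted average of their rows and then of their columns. This preserves symmetry and all moments. Lemma \ref{few} completes the proof. \ $\square$

\begin{prop}\label{symremove}
An optimal symmetric model has at most $3k+3$ active cells.
\end{prop}
\noindent\textit{Proof}: Let $B$ be either the set of active cells with $F_s\le0$, or the set of active cells with $F_s\ge0$. It suffices to prove that $|B|\le k+1+\lceil k/2\rceil$. Suppose not.

For $h$ supported on $B$, replace $w$ by $w+\tau h$. The values become $x_s+\tau d_s$, where $d_s=\sum_ua_{su}h_u$. By Lemma \ref{threshold} and a count of linear conditions, we can choose $h\ne0$ so that $\sum_sh_s=0$, that $m_r'(0)=0$ for all $r\in R$, and that $d_s=0$ for each active cell with an exceptional value. Then
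$$0\ \ge\ J''(0)=\Lambda''(0)=\sum_sw_s\phi''(x_s)d_s^2+2\sum_sh_sF_sd_s.$$
By the symmetry of $a$ and (\ref{thr}), the last term equals
$$\sum_{s,u\in B}a_{su}(F_s+F_u)h_sh_u=\sum_{s,u\in B}\max(F_s+F_u,0)\,h_sh_u.$$
For the first choice of $B$, every summand vanishes. For the second, the sum equals $2(\sum_sF_sh_s)(\sum_uh_u)=0$. In both cases
$$\sum_sw_s\phi''(x_s)d_s^2\le0.$$
An active cell has $d_s=0$ if its value is zero or exceptional, and has $\phi''(x_s)>0$ otherwise. Thus $d_s=0$ for all active cells.

Now all moments are affine in $\tau$, and those with $r\in R$ are constant. So $J$ is affine, and it is constant because $\tau=0$ is an interior maximum. Increasing $\tau$ until a weight vanishes contradicts optimality. \ $\square$

\subsection{Inequalities between Zagreb indices}

\noindent\textit{Proof of Theorem \ref{graphs}}: Let $N=3k+3$ and $\mu\in\mathcal{S}(M)$. An optimal symmetric model has $J\ge0$, so its moments satisfy $T\|m-\mu\|^2\le1$. By Proposition \ref{symremove} they lie in the closed set $\mathcal{S}(N)$. Letting $T\to\infty$, we get $\mathcal{S}(M)\subset\mathcal{S}(N)$ for every $M$.

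The adjacency matrix of a graph $G$, with uniform weights, is a symmetric model with $m_r=z_r(G)$. Hence $\mathcal{P}_R\subset\mathcal{S}(N)$.

Conversely, take a symmetric model of size $N$. Split $v$ vertices into classes of sizes $w_sv+O(1)$. Join each pair of distinct vertices from classes $s,u$ with probability $a_{su}$, independently. By Hoeffding's inequality and the union bound, with probability tending to one as $v\to\infty$, every vertex of every class $s$ has degree within $v^{3/4}$ of $x_sv$. For such graphs $z_r(G)\to m_r$. Therefore $\mathcal{P}_R=\mathcal{S}(N)$.

By continuity, the inequality $P(z_1(G),\dots,z_k(G))\ge0$ holds for all $G$ exactly when $P\ge0$ on $\mathcal{P}_{\{1,\dots,k\}}$. The remaining claims follow from the Tarski--Seidenberg theorem. \ $\square$

\begin{coro}
If $(X,Y)\in\CI^2$ has identically distributed coordinates, then some pair in $\CI^2(3k+3)$ with identically distributed coordinates has the same moments of all orders $r\in R$.
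\end{coro}
\noindent\textit{Proof}: The discretisation in Proposition \ref{disc} gives $w^1=w^2$, and $x^1_s=x^2_s$ on active cells. Replacing $a$ by $(a+a^{T})/2$ preserves these values. Hence $(\E X^r)_{r\in R}$ lies in the closure of $\bigcup_M\mathcal{S}(M)$, which is $\mathcal{S}(3k+3)$. \ $\square$

\section{Lower bounds}

In this section we show that Theorem \ref{main} has the right order of growth, and that it needs independence.

\subsection{Many independent experts}

We use the moments to fix the laws of $n-1$ experts, and then ask the first expert to have the largest possible variance.

\medskip
\noindent\textit{Proof of Theorem \ref{lower}}: Put $\ell=\lfloor k/2\rfloor$, and let $\Gamma=[\ell]^{n-1}$ have coordinates $s_2,\dots,s_n$. For $b:\Gamma\to\mathbb{R}$, let $\bar b$ be its average, and let $y_{j,s}(b)$ be its average over $\{s_j=s\}$. The linear map $b\mapsto y(b)$ takes values in the space $E$ of arrays $(y_{j,s})$ for which $\sum_sy_{j,s}$ does not depend on $j$. Sums of functions of one coordinate show that it is onto $E$. We have
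$$D:=\dim E=(n-1)(\ell-1)+1.$$

Let $Q=y(\{0,1\}^\Gamma)$. The convex hull of this finite set is $y([0,1]^\Gamma)$, which has nonempty interior in $E$. Avoiding finitely many proper affine subspaces, we choose $y^*$ in this hull so that
\begin{enumerate}
\item[(i)] for each $j$, the numbers $y^*_{j,1},\dots,y^*_{j,\ell}$ are distinct;
\item[(ii)] $y^*$ is not in the affine hull of any $D$ or fewer points of $Q$.
\end{enumerate}
Among the random elements $\xi$ of $\{0,1\}^\Gamma$ with $\E\,y(\xi)=y^*$, take one maximising $\E\,\bar\xi^{\,2}$. This is a finite linear program. Call its value $\gamma$.

Let $S_2,\dots,S_n$ be uniform on $[\ell]$, independent of each other and of $\xi$. Put $A=\{\xi(S_2,\dots,S_n)=1\}$. Then
$$X_1=\PP(A|\xi)=\bar\xi,\qquad X_j=\PP(A|S_j)=y^*_{j,S_j}\quad(j\ge2)$$
form a vector in $\CI^n$, with $\E X_1^2=\gamma$.

Let $(Y_1,\dots,Y_n)\in\CI^n$ have the same first $k$ moments, and suppose that $Y_1$ takes $L<\infty$ values. For $j\ge2$ we have $\E\prod_s(Y_j-y^*_{j,s})^2=0$, because $2\ell\le k$. The moments of order less than $\ell$ then determine the weights, so $Y_j$ has the same law as $X_j$.

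In the model of $(Y_1,\dots,Y_n)$, the first expert thus has positive weights $w_1,\dots,w_L$ and slices $b_1,\dots,b_L\in[0,1]^\Gamma$, with
$$\sum_uw_u\,y(b_u)=y^*,\qquad\sum_uw_u\,\bar b_u^{\,2}=\gamma.$$
Pick $u$ with probability $w_u$, and round the entries of $b_u$ independently to $0$ or $1$, preserving their means. The result $\xi'$ satisfies $\E\,y(\xi')=y^*$ and
$$\E\big(\overline{\xi'}\big)^2=\gamma+\frac{1}{|\Gamma|^2}\sum_uw_u\sum_{g\in\Gamma}b_u(g)\big(1-b_u(g)\big).$$
By the maximality of $\gamma$, every $b_u$ lies in $\{0,1\}^\Gamma$. So $y^*$ is a convex combination of $L$ points of $Q$, and (ii) gives $L\ge D+1$. Finally, $\ell\ge2$ and $k\le2\ell+1$ imply
$$D+1=(n-2)(\ell-1)+(\ell+1)\ \ge\ (n-2)\frac k5+\frac{2k}5=\frac{nk}{5}.\ \ \square$$

\subsection{Two dependent experts}

The following is a direct consequence of a theorem of Kravchenko.

\begin{prop}\label{dep}
The set of vectors $(\E X,\E X^2,\E Y^2,\E XY)$, over all coherent pairs, is not semialgebraic. There is no $N$ such that all its points are attained by coherent pairs with at most $N$ values in each coordinate.
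\end{prop}
\noindent\textit{Proof}: Apply \cite[Theorem 1.1]{K} with $\alpha=1$, $\beta=1-s$ and $p=\frac12$, where $s\ge1$. It states that every coherent pair with prior $\frac12$ satisfies
$$\E(X-Y)^2-(s-1)\,\E(X+Y-1)^2\le\frac1{4s},$$
and that equality is attainable exactly when $2s$ is an integer. If our set were semialgebraic, then so would be the set of these $s$. But a semialgebraic subset of $\mathbb{R}$ is a finite union of points and intervals. The second claim follows, because coherent pairs with at most $N$ values are described by finitely many polynomial conditions on their values and probabilities. \ $\square$

\section{Two experts and Ferrers diagrams}

In this section we return to the diagrams of \cite{C}. For a weakly decreasing $f:[0,1]\to[0,1]$ with finitely many values, the \emph{Ferrers diagram} of $f$ is
$$D_f=\{(u,v)\in[0,1]^2:\ v<f(u)\}.$$
Pick a uniform point of the square. Let $X_f$ and $Y_f$ be the lengths of the vertical and the horizontal section of $D_f$ through this point. Then $(X_f,Y_f)\in\CI^2$, the prior is the area of $D_f$, and
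\begin{equation}\label{centroid}
\E X_f^2=\iint_{D_f}2v\dd u\dd v,\qquad \E Y_f^2=\iint_{D_f}2u\dd u\dd v.
\end{equation}

\subsection{The possible variances}

\begin{theo}\label{variances}
Let $0<p<1$ and $\alpha,\beta\ge0$. A pair $(X,Y)\in\CI^2$ with prior $p$, $\Var X=\alpha$ and $\Var Y=\beta$ exists if and only if
\begin{equation}\label{region}
\alpha+\beta+\frac{\alpha\beta}{\max(p,1-p)^2}\ \le\ p(1-p).
\end{equation}
\end{theo}
\noindent\textit{Proof}: Passing to the complementary event, we may assume $p\ge\frac12$. Then (\ref{region}) is equivalent to $(p^2+\alpha)(p^2+\beta)\le p^3$, that is, to
\begin{equation}\label{product}
\E X^2\cdot\E Y^2\le p^3.
\end{equation}

Rectangular diagrams of area $p$ give equality, and their variances $\alpha$ fill $[0,p(1-p)]$. We can multiply $\beta$ by any $\theta\in[0,1]$, by erasing the information of the second expert with probability $1-\theta$, independently of everything else. This proves sufficiency.

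For necessity, it is enough to consider finite models, since the discretisation in Proposition \ref{disc} preserves the prior. Choose $f$ so that $X_f$ has the law of $X$. Then
$$\E Y^2=\sum_{s,s'}w^1_sw^1_{s'}\sum_uw^2_u\,a(s,u)\,a(s',u)\ \le\ \sum_{s,s'}w^1_sw^1_{s'}\min(x^1_s,x^1_{s'})=\E Y_f^2.$$
So it suffices to prove (\ref{product}) for a diagram which maximises
$$G=\log\E X_f^2+\log\E Y_f^2$$
among the diagrams of area $p$ with at most $M$ steps. Such a diagram exists by compactness.

Call a maximal segment of its staircase an \emph{inner edge} if it is not contained in the boundary of the square. The inner edges form a path. Suppose that there are at least three. We take the outward displacements of three consecutive inner edges as local coordinates. The area has a nonzero gradient, so there is a Lagrange multiplier $c_0$. Put
$$\psi(u,v)=c_1u+c_2v-c_0,\qquad c_1=\frac{2}{\E Y_f^2},\quad c_2=\frac{2}{\E X_f^2},$$
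with the constants evaluated at the maximiser. By (\ref{centroid}), the first order condition says that $\psi$ vanishes at the midpoints of the three edges. Hence $|\psi|$ has a common value $\kappa>0$ at all their endpoints. Those of the three that are vertical have length $2\kappa/c_2$, and the horizontal ones have length $2\kappa/c_1$.

Consider the Hessian of $\iint_{D_f}\psi$. A diagonal entry is the length of an edge times the outward normal derivative of $\psi$. The entry for two adjacent edges is, up to sign, the value of $\psi$ at their common corner. So the Hessian is
$$\kappa\begin{pmatrix}2\rho&\pm1&0\\ \pm1&2/\rho&\pm1\\ 0&\pm1&2\rho\end{pmatrix},\qquad \rho\in\Big\{\frac{c_1}{c_2},\frac{c_2}{c_1}\Big\}.$$
Its leading minors are $2\rho\kappa$, $3\kappa^2$ and $4\rho\kappa^3$, so it is positive definite.

Choose a nonzero direction in which the area and $\E X_f^2$ have derivative zero. By the first order condition, so does $\E Y_f^2$. In this direction, the second derivative of $G-c_0\cdot\text{area}$ equals that of $\iint_{D_f}\psi$, which is positive. This contradicts the second order condition for a constrained maximum.

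There are therefore at most two inner edges, so $D_f$ or its complement is a rectangle, up to a null set. In the first case (\ref{region}) is an equality. In the second case
$$\alpha+\beta+\frac{\alpha\beta}{(1-p)^2}=p(1-p),$$
which implies (\ref{region}) because $1-p\le p$. \ $\square$

\subsection{No bound independent of the target}

Two values in each coordinate suffice for the Burdzy--Pitman bound \cite{CP} and for equality in (\ref{region}). This does not extend to general targets.

\begin{prop}\label{nouniv}
For every $N$ there is a polynomial $t$ such that
$$\sup_{(X,Y)\in\CI^2}\E\,t(X,Y)\ >\ \sup_{(X,Y)\in\CI^2(N)}\E\,t(X,Y).$$
\end{prop}
\noindent\textit{Proof}: For a coherent pair with event $A$, the tower property gives
\begin{equation}\label{cert}
\Delta:=\E\Big(X-\frac12\Big)^2+\E\Big(Y-\frac12\Big)^2=\E\Big[\Big(\mathds{1}_A-\frac12\Big)(X+Y-1)\Big]\le\frac12\,\E|X+Y-1|.
\end{equation}
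The uniform law $\lambda$ on the square is coherent, with $A=\{X+Y>1\}$; this example appears in \cite{ABST,HST}. For $\lambda$, both sides of (\ref{cert}) equal $\frac16$.

Suppose that $\lambda$ is a mixture of laws from $\CI^2(N)$. Almost every component then gives equality in (\ref{cert}) and puts no mass on the line $x+y=1$. For such a component, $A=\{X+Y>1\}$ almost surely. Writing $X$ and $Y$ as decreasing functions of two independent uniform variables, we see that it is the law of some $(X_f,Y_f)$. By (\ref{centroid}),
$$\Delta=\frac12+2\iint_{D_f}(u+v-1)\dd u\dd v\ >\ \frac12+2\iint_{u+v<1}(u+v-1)\dd u\dd v=\frac16.$$
The inequality is strict because a finite staircase differs from the triangle $\{u+v<1\}$ on a set of positive area. Averaging over the components gives a contradiction.

By Proposition \ref{disc}, the laws from $\CI^2(N)$ form a weakly compact set. Their mixtures thus form a weakly compact convex set, which does not contain $\lambda$. By the Hahn--Banach theorem, some continuous $t$ has an integral under $\lambda$ strictly larger than its maximal integral over this set. By the Weierstrass theorem, $t$ can be taken to be a polynomial. \ $\square$

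\end{document}
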